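# Using Noisy Row Features to Complete Corrupted Low-Rank Matrices: An Algorithm and a Low-Degree Barrier at the Same Corruption Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, Dhillon and Hsieh (2018) proposed to use noisy side information when learning a low-rank matrix from missing and corrupted observations. We study how much corruption such information can absorb. Suppose the column space of an $n\times n$ matrix lies within angle $\theta<\pi/2$ of the span of $d$ given row features, and that the features and the row space are $\mu$-incoherent. Entries are observed uniformly at random. Each is corrupted independently with probability $\rho$, by a value that may depend on past but not on future observations. Let
$$\rho^*(\theta)=\frac{\cos^2\theta}{1+\cos^2\theta}.$$
For fixed $\rho<\rho^*(\theta)$, a short sequence of semidefinite programs reaches relative error $\epsilon$ from $O(\mu nd\log n\log(1/\epsilon))$ entries. For fixed $\rho\in(\rho^*(\theta),1/2)$ and $\log^2n\le d\le n^{1/14}$, we construct random instances with $\mu=O(\log n)$ on which polynomials of degree $n^{1/14}$ need $\Omega(nd^2)$ entries to improve on the zero estimate by a constant factor. Above that order, these instances can be learned without features. If the corrupt values are fixed in advance, the lower bound is $\Omega(nd^{3/2}/D^4)$ for degree $D$. These lower bounds concern low-degree polynomials, not all efficient algorithms. We also give instances on which the convex model of Chiang et al. has constant relative error with order $nd^2$ entries, for every fixed positive angle and corruption rate.

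**Keywords:** side information, matrix completion, robust PCA, semidefinite programming, low-degree polynomials

## 1. Introduction

Gross errors can make matrix completion much more expensive. An incoherent $n\times n$ matrix of rank $r$ can be completed from $\tilde O(nr)$ clean entries. When a constant fraction of the entries is corrupted, the standard guarantees also require *joint* incoherence. For cluster matrices and other positive semidefinite matrices, they then ask for about $nr^2$ entries (Chen et al., 2013; Chen, 2015).

Side information is a natural remedy. Chiang et al. (2018) are given feature matrices $X$ and $Y$ that only approximately describe the target $L_0$. They estimate $L_0$ by $XMY^T+N$, where
$$\min_{M,N,S}\ \sum_{(i,j)\in\Omega_{obs}}\ell\big((XMY^T+N+S)_{ij},R_{ij}\big)+\lambda_M\|M\|_*+\lambda_N\|N\|_*+\lambda_S\|S\|_1 .\tag{1}$$
Their experiments show that noisy features help against corruption. Their sample bound, however, contains the squared $\ell_1$ norm of the corruption. It is therefore vacuous when a constant fraction of the observations carries errors of constant size. They leave open how much side information can improve exact recovery guarantees.

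We study this question for row features alone, which is the case $Y=I$. This case is natural in two of their applications:

- *Image denoising.* The columns of $L_0$ are images, and $X$ holds principal components computed from another collection.
- *Clustering.* The latent vectors are cluster indicators, and $X$ encodes a rough grouping of the items.

**Organization of the paper.** We address three questions:

- At which corruption rates do $d$ noisy features permit efficient learning from about $nd$ entries?
- What happens at higher rates?
- Does model (1) achieve what is possible?

The answer to the first can be guessed from an example. Let a feature be the indicator of a group of rows, and let the true latent vector indicate a $\cos^2\theta$ fraction of that group. Within the group, a column that contains the latent vector shows a fraction of ones of at least about $(1-\rho)\cos^2\theta$. A column that does not contain it shows at most about $\rho$. The two numbers meet at $\rho=\rho^*(\theta)$.

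Section 2 defines the problem and gives an algorithm. Section 3 shows that the algorithm works up to this rate for general matrices, and that the example becomes hard for low-degree polynomials just above it. Section 4 discusses earlier work.

All our results assume uniform sampling and randomly located corruption. The contributions are:

- For $\rho<\rho^*(\theta)$, we recover $L_0$ from $\tilde O(\mu nd)$ entries when the features and row space are incoherent and the corrupt values do not depend on future observations. We assume neither joint incoherence nor a bound on the condition number (Theorem 4).
- For $\rho^*(\theta)<\rho<1/2$ and $d$ up to a small power of $n$, low-degree estimators need polynomially more entries in $d$ (Theorem 7). If corrupt values may depend on the past, they need order $nd^2$. On our instances the features then save at most a constant factor (Proposition 8).
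- Model (1) can fail with order $nd^2$ entries for all parameter values, however small the fixed positive angle and corruption rate (Theorem 9).

## 2. Exploiting Noisy Row Features under Corruption

We specify the observations in Section 2.1 and the features in Section 2.2. Section 2.3 describes the method, and Section 2.4 its two optimization steps.

### 2.1. The Observation Model

Let $L_0\in\mathbb R^{n\times n}$. Each entry $k=(i,j)$ receives an arrival time $\tau_k$, uniform on $[0,1]$, and is *flagged* with probability $\rho$. All times and flags are independent. The learner sees $(k,\tau_k,R_k)$ for each $k$ in $\Omega_{obs}=\{k:\tau_k\le p\}$, but does not see the flags. We call $m=pn^2$ the sample size.

On unflagged entries, $R_k=(L_0)_k$. On flagged entries, $R_k$ is any real number chosen by an adversary. The adversary knows $L_0$ and the features, and has a random seed independent of the times and flags. We consider two kinds:

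- An *oblivious* adversary fixes the values without seeing any times or flags.
- A *sequential* adversary may also use the locations, times and flags of the entries that have arrived so far.

The first kind is a special case of the second. It gives the familiar model $R=\mathcal P_{\Omega_{obs}}(L_0+S_0)$, where $S_0$ has random support and arbitrary fixed signs and magnitudes. In that model the learner can draw the arrival times itself.

### 2.2. Measuring Feature Noise by an Angle

Let $X\in\mathbb R^{n\times d}$ have orthonormal columns. Write $P_X=XX^T$, and let $P_V$ be the orthogonal projector onto the row space of $L_0$.

**Definition 1 (Admissible side information)** *For $0\le\theta<\pi/2$, the pair $(L_0,X)$ is $(\theta,\mu)$-admissible if*
$$\|P_Xu\|_2\ge\cos\theta\,\|u\|_2\quad\text{for all }u\in\mathrm{col}(L_0),$$
*and all diagonal entries of $P_X$ and $P_V$ are at most $\nu:=\mu d/n$.*

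Perfect row features correspond to $\theta=0$. Admissibility implies $\mathrm{rank}(L_0)\le d$.

### 2.3. The Proposed Method

For an orthogonal projector $Q$, which serves as a guess of $P_V$, define the linear space
$$\mathcal T(Q)=\{XA+BQ:\ A\in\mathbb R^{d\times n},\ B\in\mathbb R^{n\times n}\}.$$
The component of $L_0$ orthogonal to $\mathcal T(Q)$ is $W=(I-P_X)L_0(I-Q)$. Applying Definition 1 to each column of $L_0(I-Q)$ gives
$$\|W\|_F\le\tan\theta\,\|X^TL_0(I-Q)\|_F.\tag{2}$$

Each round fits a fresh batch of observations by a matrix in $\mathcal T(Q)$. This estimates $X^TL_0$ with error about $\sqrt{\rho/(1-2\rho)}\,\|W\|_F$. The row space of the estimate then supplies the next $Q$. By (2), one round should multiply $\|X^TL_0(I-Q)\|_F$ by about
$$\tan\theta\,\sqrt{\frac{\rho}{1-2\rho}},$$
which is less than one exactly when $\rho<\rho^*(\theta)$. To reach this rate, neither the regression nor the step that keeps $Q$ incoherent may lose a constant factor.

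### 2.4. Optimization

**The regression step.** Let $(a_k,y_k)_{k\in B}$ be data whose vectors $a_k$ span a Euclidean space $\mathcal T$, and put $\|g\|_B^2=\sum_{k\in B}\langle a_k,g\rangle^2$. Fix $\eta\in(0,1/2)$, and let $c_\eta=\eta/((1-\eta)(1-2\eta))$.

The variables are linear functionals $\Lambda$ and $\Lambda_k$ ($k\in B$) on the polynomials of degree at most two in $g\in\mathcal T$. Write $\Lambda_k'=\Lambda-\Lambda_k$. One may read $\Lambda$ as an expectation over candidate fits $g$, and $\Lambda_k$ as its restriction to the event that observation $k$ is discarded. We solve
$$\max\ \ \Psi:=\Lambda\|g\|_B^2-\|\Lambda g\|_B^2-c_\eta\sum_{k}\Lambda_k'(y_k-\langle a_k,g\rangle)^2\tag{3}$$
subject to three constraints:

(i) $\Lambda1=1$, and all $\Lambda_k$ and $\Lambda_k'$ are nonnegative on squares of affine functions.

(ii) $\sum_k\Lambda_k\langle a_k,g-g'\rangle^2\le\eta\,\Lambda\|g-g'\|_B^2$ for every fixed $g'\in\mathcal T$.

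(iii) $\sum_k\Lambda_k'\big[(y_k-\langle a_k,g\rangle)\langle a_k,g-g'\rangle\big]=0$ for every fixed $g'\in\mathcal T$.

The output is $\hat g=\Lambda g$. Constraint (i) consists of semidefinite constraints. Constraint (ii) says that a quadratic polynomial in $g'$ is nonnegative, which is a linear matrix inequality. Constraint (iii) is linear, and $\Psi$ is a concave quadratic. Thus (3) is a semidefinite program of polynomial size.

**The subspace step.** Given $\hat A\in\mathbb R^{d\times n}$, a number $s>0$, and a compact convex set $\mathcal K\subseteq\{P:0\preceq P\preceq I\}$, we solve
$$\min_{P\in\mathcal K}\ \mathrm{trace}\big(\hat A(sI+P)^{-1}\hat A^T\big).\tag{4}$$
The output is the projector $Q$ onto the eigenvectors of $P$ with eigenvalue at least $s^2$. In round $t$ we use
$$\mathcal K_t=\big\{0\preceq P\preceq I:\ P_{jj}\le\nu\ \text{ for all }j,\quad\|P_{J_i^t,J_i^t}\|_2\le s^4\ \text{ for all }i\big\},$$
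where $J_i^t$ is the set of columns seen in row $i$ during the first $t$ batches. The last constraint prevents $Q$ from concentrating on entries that have already been used. By a Schur complement, (4) is also a semidefinite program.

> **Algorithm 1: Alternating regression and subspace estimation**
>
> **Input:** the observations, $X$, $\nu$, $\rho$, a small constant $s$, and a number of rounds $T$.
>
> Set $p'=\min(p,s^4/2)$, $\eta=\rho+s$ and $Q_0=0$. For $t=1,\dots,T$:
>
> 1. Let $B_t=\{k:(t-1)p'/T<\tau_k\le tp'/T\}$.
> 2. For $k=(i,j)$, let $a_k$ be the projection of $\mathbf e_i\mathbf e_j^T$ onto $\mathcal T(Q_{t-1})$. Let $\hat L_t$ be the output of (3) on $(a_k,R_k)_{k\in B_t}$, or $0$ if these $a_k$ do not span.
> 3. Let $Q_t$ be the output of (4) with $\hat A=X^T\hat L_t$ and $\mathcal K=\mathcal K_t$.
>
> **Output:** $\hat L_T$.

As is customary, we treat the semidefinite programs and eigendecompositions as solved exactly.

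## 3. Theoretical Analysis of the Corruption Threshold

We first analyze Algorithm 1, then prove the lower bounds, and finally return to model (1). The proofs are in Appendix A.

### 3.1. Sample Complexity below the Threshold

The first lemma controls the regression step. It is deterministic and places no condition on the values at the corrupted indices.

**Lemma 2** *Suppose $F\subseteq B$ satisfies $\sum_{k\in F}\langle a_k,g\rangle^2\le\eta\|g\|_B^2$ for all $g\in\mathcal T$. Let $g^\circ$ be the least-squares fit on $B\setminus F$. Then (3) has a maximizer, and its output satisfies*
$$\|\hat g-g^\circ\|_B^2\le c_\eta\sum_{k\in B\setminus F}(y_k-\langle a_k,g^\circ\rangle)^2 .$$

The second lemma shows that incoherence can be restored at the cost of a factor $1+s$. A triangle inequality through the nearest incoherent matrix would cost a factor of two and miss the threshold.

**Lemma 3** *Let $0<s\le1/2$, let $P$ solve (4), and let $Q$ be the output. Then $Q\preceq P/s^2$. Moreover, if $A=AP_0$ for some orthogonal projector $P_0\in\mathcal K$, then*
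$$\|A(I-Q)\|_F\le(1+s)\|A-\hat A\|_F .$$

Together with (2), the two lemmas give the recovery guarantee.

**Theorem 4** *Fix $\theta\in[0,\pi/2)$ and $0\le\rho<\rho^*(\theta)$. There are constants $s$ and $C$, depending only on $\theta$ and $\rho$, with the following property. Let $(L_0,X)$ be $(\theta,\mu)$-admissible, let $0<\epsilon\le1/2$, and suppose*
$$m\ge C\mu nd\log n\,\log(1/\epsilon).$$
*Then, against any sequential adversary, Algorithm 1 with a suitable $T=O(\log(1/\epsilon))$ satisfies $\|\hat L_T-L_0\|_F\le\epsilon\|L_0\|_F$ with probability at least $1-\epsilon-n^{-5}$.*

The factor $nd$ is the number of free parameters in $X^TL_0$, so it is needed even with perfect features and no corruption. Taking $\epsilon=n^{-a-1}/3$ gives exact recovery for ratings, pixel values and cluster matrices.

**Corollary 5** *Fix $a\ge0$, and suppose in addition that the entries of $L_0$ are integers of magnitude at most $n^a$. Then rounding $\hat L_T$ recovers $L_0$ exactly from $O(\mu nd\log^2n)$ entries, with probability $1-O(1/n)$.*

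### 3.2. Sample Complexity above the Threshold

We now turn the example of Section 1 into a hard instance.

**Definition 6 (Planted model)** *Let $d$ divide $n$ and let $\gamma\in(0,1)$. Split the rows into $d$ blocks of size $K=n/d$, and let $b(i)$ be the block of row $i$. The columns of $X$ are the normalized block indicators. Draw independent variables $\sigma_i\sim\mathrm{Bernoulli}(\gamma)$ and $\zeta_{bj}\sim\mathrm{Bernoulli}(1/d)$, and set*
$$(L_0)_{ij}=\sigma_i\,\zeta_{b(i)j}.$$
*The entries of column $j$ in block $b$ form a* cell, *which is* active *if $\zeta_{bj}=1$.*

An *estimator of degree $D$* is a matrix $\hat L$ whose entries are polynomials of degree at most $D$ in the observed values. Its coefficients may depend arbitrarily on $X$, $\Omega_{obs}$ and the arrival times. Our adversaries use only the values $0$ and $1$. The class therefore contains all sums of arbitrary functions of $D$ observed values each.

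**Theorem 7** *Fix $\theta\in(0,\pi/2)$ and $\rho\in(\rho^*(\theta),1/2)$. There are $\gamma\in(\cos^2\theta,1)$ and $c>0$ such that the following holds as $n\to\infty$ with $\log^2n\le d\le n^{1/3}$. The planted model is $(\theta,4\log n)$-admissible with probability $1-o(1)$. Moreover, every estimator of degree $D\ge1$ satisfies*
$$\mathbb E\|\hat L-L_0\|_F^2\ge(1-o(1))\,\mathbb E\|L_0\|_F^2$$
*in each of the following cases:*

*(a) against a certain oblivious adversary, if $m\le c\,nd^{3/2}/D^4$;*

*(b) against a certain sequential adversary, if $m\le c\,nd^2$ and $D\le n/d^{13}$.*

Both adversaries make active and inactive cells show the same density of ones. The sequential adversary also cancels the correlation between pairs of entries in a cell.

The next result supplies two benchmarks for these bounds.

**Proposition 8** *Consider the planted model with fixed $\gamma$, fixed $\rho<1/2$, $\log^2n\le d\le n^{1/3}$, and arbitrary values on the flagged entries. Let $\hat L$ minimize $\sum_{k\in\Omega_{obs}}|R_k-L_k|$ over $L\in\mathcal C$. Then $\|\hat L-L_0\|_F/\|L_0\|_F\to0$ in probability in each of the following cases:*

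*(a) $\mathcal C$ consists of the matrices of Definition 6 with at most $2n$ active cells, and $m/(nd\log n)\to\infty$;*

*(b) $\mathcal C=\{L\in[0,1]^{n\times n}:\|L\|_*\le2n\}$, and $m/(nd^2)\to\infty$.*

By part (a), the data determine $L_0$ approximately long before low-degree estimators can find it. The program in part (b) is convex and does not use $X$. Thus, in Theorem 7(b), low-degree estimators with features fail up to the order at which the features become unnecessary.

**Remark.** The transition also occurs within the low-degree class. Suppose $\rho<\gamma/(1+\gamma)$, the values are binary, and $m\ge Cnd\log n$. By Hoeffding's inequality, thresholding the mean of the first $O(\log n)$ values in a cell gives $\hat\zeta_{bj}=\zeta_{bj}$ except with probability $n^{-3}$. The estimator $\gamma\hat\zeta_{b(i)j}$ has degree $O(\log n)$ and squared error $(1-\gamma+o(1))\,\mathbb E\|L_0\|_F^2$.

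### 3.3. Sample Complexity of the Convex Model

Suppose the loss in (1) is an even convex function of the residual and $0<\lambda_N<\infty$. Minimizing over $S$ and dividing by $\lambda_N$ gives
$$\min_{M,N}\ \sum_{k\in\Omega_{obs}}\varphi\big(R_k-(XMY^T+N)_k\big)+\alpha\|M\|_*+\|N\|_*,\tag{5}$$
where $\varphi:\mathbb R\to\mathbb R$ is even and convex and $\alpha\ge0$. The equality-constrained version of (1) also has this form, with $\varphi$ a multiple of $|\cdot|$.

**Theorem 9** *Fix $\theta\in(0,\pi/2)$ and $\rho\in(0,1)$. There is a constant $C$ such that the following holds as $n\to\infty$. Let $d$ divide $n$, and suppose*
$$Cnd\log n\le m\le\rho\,nd^2/64 .$$
*There are a $(\theta,1)$-admissible pair $(L_0,X)$, with $L_0$ binary of rank $d$, and an oblivious adversary, for which with probability $1-o(1)$ every solution of (5) has*
$$\|XMY^T+N-L_0\|_F\ge\frac{\sin\theta}{7}\,\|L_0\|_F .$$
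*This holds simultaneously for all $\varphi$, all $\alpha$, and all $Y$ with orthonormal columns whose span contains the row space of $L_0$.*

The theorem covers $Y=I$ as well as perfect column features. The matrix $P_XL_0$ already has relative error at most $\sin\theta$, so here the term $N$ gains at most a constant factor over the best fit inside the feature space. For $\rho<\rho^*(\theta)$, Corollary 5 recovers the same matrix exactly from $O(nd\log^2n)$ entries.

## 4. Related Work

Model (1) extends the work of Chiang et al. (2015) on noisy features without corruption, and of Chiang et al. (2016) on robust PCA with perfect features. Niranjan et al. (2017) give a nonconvex method for the latter problem. Zhan and Vaswani (2015) use a partly known column space in robust PCA, under incoherence conditions on the remaining part. Yang and Ma (2026) treat completion with inexact features and additive noise. To our knowledge, none of this work identifies a critical corruption rate in terms of feature quality, or gives a lower bound like Theorem 7.

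Without features, Candès et al. (2011) and Chen et al. (2013) tolerate a constant rate of randomly located errors under joint incoherence. Chen (2015) shows that this condition cannot be dropped in fully observed robust PCA if planted clique is hard. Cherapanamjeri et al. (2017) allow adversarial locations, at a rate that decreases with the rank.

Our algorithm builds on several known ideas. Alternating on fresh batches while maintaining incoherence follows Jain et al. (2013) and Hardt (2014). The spectral constraint on discarded observations, and its moment relaxation, come from the work of Chen et al. (2021) on regression with Huber contamination. Our sequential adversary resembles their online one. Maximizing a relaxed variance to obtain a central estimate is the relaxed Chebyshev center of Eldar et al. (2008).

Theorem 7(a) uses the cumulant bound of Schramm and Wein (2022). Theorem 7(b) adapts the combination of pairwise independence and expansion used for random constraint satisfaction (Benabbas et al., 2012; Kothari et al., 2017). Hiding a signal by matching moments is also standard in robust statistics (Diakonikolas et al., 2017). Even (2026) proves low-degree bounds for a different missing-data problem, Gaussian mixture clustering. Such bounds are common evidence of hardness, but they do not imply hardness for all efficient algorithms; see Mao (2026) and Jia and Vijayaraghavan (2026) for counterexamples in other problems.

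## 5. Conclusions

For incoherent row features at angle $\theta$, uniform sampling and randomly located corruption, our upper and lower bounds meet at the rate $\cos^2\theta/(1+\cos^2\theta)$. Below it, semidefinite programming learns any admissible matrix from $\tilde O(\mu nd)$ entries, which model (1) cannot always do. Above it, a sequential adversary can force low-degree estimators to use order $nd^2$ entries when $d$ is a small power of $n$.

We have not determined the threshold for noisy features on both sides. We also do not know whether Theorem 4 extends to an adversary who sees future observations, or whether hardness above the threshold follows from a standard complexity assumption.

## Appendix A. Proofs

### Preliminary Lemmas

We use two published results. The first is a direct consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4).

**Lemma 10** *Let $a_k$ be vectors in a space of dimension $n'$ with $\sum_ka_ka_k^T\preceq I$ and $\|a_k\|^2\le\ell$. Select each index independently with probability at most $\pi$. For $0<\delta\le1$, the sum of the selected $a_ka_k^T$ is within $\delta\pi$ of its mean in spectral norm, except with probability at most $2n'\exp(-\delta^2\pi/(3\ell))$.*

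The joint cumulant of $Z_0,\dots,Z_f$ is
$$\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{I\in\Pi}\mathbb E\prod_{l\in I}Z_l,\tag{6}$$
where $\Pi$ ranges over the partitions of $\{0,\dots,f\}$. For $f\ge1$ it is unchanged by adding constants to the variables, and it vanishes if they split into two independent groups.

**Lemma 11 (Schramm and Wein, 2022, Section 2.3)** *Let $(\pi_k)$ be a random vector with entries in $[q_0,q_1]\subset(0,1)$, and let $x$ be a bounded random variable. Given these, let $R_k\sim\mathrm{Bernoulli}(\pi_k)$ independently. Then every polynomial $\hat x$ of degree at most $D$ in $(R_k)$ satisfies*
$$\mathbb E(\hat x-x)^2\ge\mathbb Ex^2-\sum_{|F|\le D}\frac{\kappa_F^2}{(q_0(1-q_1))^{|F|}},$$
*where $F$ ranges over sets of indices and $\kappa_F$ is the joint cumulant of $x$ and $(\pi_k)_{k\in F}$.*

The original statement takes $x$ to be a function of $(\pi_k)$. The form above follows by replacing $x$ with its conditional mean.

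### Proof of Lemma 2

**Proof** *Existence.* Let $\Lambda^\circ$ be evaluation at $g^\circ$. Let $\Lambda_k^\circ=\Lambda^\circ$ for $k\in F$ and $\Lambda_k^\circ=0$ otherwise. This point is feasible: (ii) is the hypothesis on $F$, and (iii) follows from the normal equations.

For any feasible point, put $u_0=\sum_k\Lambda_k'\langle a_k,g\rangle^2$. With $g'=0$, constraint (iii) and Cauchy–Schwarz give $u_0\le\|y\|_2\sqrt{u_0}$, while (ii) gives $(1-\eta)\Lambda\|g\|_B^2\le u_0$. Together with (i), this makes the feasible set compact, so a maximizer exists.

*The objective is never positive.* Fix a feasible point and define
$$\bar g=\Lambda g,\qquad h_k=\langle a_k,g-\bar g\rangle,\qquad r_k=y_k-\langle a_k,\bar g\rangle,\qquad w_k=\Lambda_k1\in[0,1],$$
$$v=\sum_k\Lambda h_k^2,\qquad u=\sum_k\Lambda_k'h_k^2,\qquad e=\sum_k\Lambda_k'(r_k-h_k)^2 .$$
Then $\Psi=v-c_\eta e$ and $e\ge0$, so we may assume $v>0$.

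Since $\Lambda h_k=0$, the number $z_k=\Lambda_k'h_k$ also equals $-\Lambda_kh_k$. Cauchy–Schwarz gives $z_k^2\le w_k\Lambda_kh_k^2$ and $z_k^2\le(1-w_k)\Lambda_k'h_k^2$. Adding these with weights $1-w_k$ and $w_k$ yields
$$z_k^2\le w_k(1-w_k)\,\Lambda h_k^2.\tag{7}$$

Letting $g'$ tend to infinity along rays in (ii) shows that $\sum_kw_ka_ka_k^T\preceq\eta\sum_ka_ka_k^T$. Hence $\sum_kw_k\Lambda h_k^2\le\eta v$. Taking $g'=\bar g$ in (ii) gives $u\ge(1-\eta)v$. Taking $g'=\bar g$ in (iii) gives $\sum_kr_kz_k=u$, and so $e=\sum_k(1-w_k)r_k^2-u$. By (7) and Cauchy–Schwarz,
$$u^2\le\Big(\sum_k(1-w_k)r_k^2\Big)\Big(\sum_kw_k\Lambda h_k^2\Big)\le(e+u)\,\eta v .$$
Therefore
$$e\ge u\Big(\frac u{\eta v}-1\Big)\ge(1-\eta)v\,\frac{1-2\eta}\eta=\frac v{c_\eta},$$
that is, $\Psi\le0$.

*Optimality.* Let $e^\circ$ be the residual sum of squares of $g^\circ$ on $B\setminus F$. At a maximizer, the derivative of $\Psi$ toward the feasible point $(\Lambda^\circ,\Lambda_k^\circ)$ is
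$$\|g^\circ\|_B^2-\Lambda\|g\|_B^2-2\langle\hat g,g^\circ-\hat g\rangle_B-c_\eta(e^\circ-e)=\|g^\circ-\hat g\|_B^2-c_\eta e^\circ-\Psi .$$
This derivative is at most zero, and $\Psi\le0$. The claim follows. ■

### Proof of Lemma 3

**Proof** The bound $Q\preceq P/s^2$ is immediate. Put $Z=\hat A(sI+P)^{-1}$. The gradient of the objective in (4) is $-Z^TZ$, so optimality gives
$$\|ZP_0\|_F^2\le\mathrm{trace}(ZPZ^T).$$
Let $\bar A=(1+s)ZP$, so that $(1+s)\hat A-\bar A=s(1+s)Z$. Using $A=AP_0$ and completing the square in $A$,
$$\begin{aligned}
(1+s)\|A-\hat A\|_F^2-\|A-\bar A\|_F^2
&=s\|A\|_F^2-2s(1+s)\langle A,ZP_0\rangle+(1+s)\|\hat A\|_F^2-\|\bar A\|_F^2\\
&\ge-s(1+s)^2\,\mathrm{trace}(ZPZ^T)+(1+s)\|\hat A\|_F^2-\|\bar A\|_F^2\\
&=s(1+s)\,\mathrm{trace}\big(Z(sI+P)(I-P)Z^T\big).
\end{aligned}$$
The function $(s+x)(1-x)$ is nonnegative on $[0,1]$ and at least $s$ on $[0,s^2]$. The last line is therefore at least $s^2(1+s)z^2$, where $z=\|Z(I-Q)\|_F$.

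We also have $\|\bar A(I-Q)\|_F\le s^2(1+s)z$. By the triangle inequality and Cauchy–Schwarz,
$$\|A(I-Q)\|_F^2\le\big(1+s^2(1+s)\big)\big(\|A-\bar A\|_F^2+s^2(1+s)z^2\big)\le(1+s)^2\|A-\hat A\|_F^2 .\qquad■$$

### Proof of Theorem 4

**Proof** With $\eta=\rho+s$, define
$$\chi=\sqrt{\frac{c_\eta(1-\rho)}{1-s}}+4s,\qquad\lambda=(1+s)\chi\tan\theta .$$
As $s\to0$, $\lambda^2$ tends to $\rho\tan^2\theta/(1-2\rho)$. This is less than one because $\rho<\rho^*(\theta)=1/(2+\tan^2\theta)$. Fix $s\le1/4$ with $\eta<1/2$ and $\lambda<1$. Choose $T=O(\log(1/\epsilon))$ so that
$$(1+\chi^2)\tan^2\theta\;\lambda^{2(T-1)}\le\epsilon^3 .$$
For $C$ large enough, $p'/T\ge C'\nu\log n/s^4$, where $C'$ is as large an absolute constant as we need. In particular $T\le n$.

*Entries already used.* Let $\mathcal F_t$ be generated by the adversary's seed and by the locations, times and flags of the first $t$ batches. Since the adversary is sequential, $Q_t$ is $\mathcal F_t$-measurable.

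Let $I_j^t$ be the set of rows seen in column $j$ during these batches. Let $\mathcal E_t\in\mathcal F_t$ be the event that $P_V\in\mathcal K_t$ and $\|(P_X)_{I_j^t,I_j^t}\|_2\le s^4$ for all $j$. These events decrease with $t$. Apply Lemma 10, with $\pi=s^4/2$ and $\delta=1$, to the rows of $X$ and to the rows of an orthonormal basis matrix of the row space. A union bound gives $\Pr(\mathcal E_T)\ge1-n^{-7}$.

Now condition on $\mathcal F_{t-1}$ and assume $\mathcal E_{t-1}$. Write $Q=Q_{t-1}$ and $\mathcal T=\mathcal T(Q)$, and let $O$ be the set of entries already used. Each $G\in\mathcal T$ is the orthogonal sum of $P_XG$ and $(I-P_X)GQ$. Bound the first part column by column using $\mathcal E_{t-1}$. Bound the second row by row using $\|Q_{J_i^{t-1},J_i^{t-1}}\|_2\le s^2$, which follows from Lemma 3. This gives
$$\|\mathcal P_OG\|_F\le s^2\|P_XG\|_F+s\|(I-P_X)GQ\|_F\le\sqrt2\,s\|G\|_F.\tag{8}$$
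The sum of $a_ka_k^T$ over all entries is the identity on $\mathcal T$. Hence
$$(1-2s^2)I\preceq\sum_{k\notin O}a_ka_k^T\preceq I,\qquad\|a_k\|^2\le(P_X)_{ii}+Q_{jj}\le2\nu/s^2 .$$

*The new batch.* Each $k\notin O$ lies in $B_t$ independently, with a common probability $\pi\ge p'/T$, and is flagged independently with probability $\rho$. Let $F$ and $\Gamma$ be the flagged and unflagged parts of $B_t$. By Lemma 10 with $\delta=s/2$, the following event $\mathcal G_t$ has conditional probability at least $1-n^{-7}$:
$$\sum_{B_t}a_ka_k^T\succeq\pi(1-s)I,\qquad\sum_Fa_ka_k^T\preceq\pi\eta I,\qquad\sum_\Gamma a_ka_k^T\succeq\pi(1-\eta)I .$$
The last two bounds give $(1-\eta)\sum_Fa_ka_k^T\preceq\eta\sum_\Gamma a_ka_k^T$, which is the hypothesis of Lemma 2.

Write $L_0=G_0+W$ with $G_0\in\mathcal T$ and $W\perp\mathcal T$. On $\Gamma$ we have $R_k=\langle a_k,G_0\rangle+W_k$. Let $G^\circ$ be the least-squares fit on $\Gamma$. On $\mathcal G_t$, Lemma 2 and the normal equations give
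$$\|\hat L_t-G^\circ\|_F^2\le\frac{c_\eta}{\pi(1-s)}\sum_\Gamma W_k^2,\qquad\|G^\circ-G_0\|_F\le\frac2\pi\Big\|\sum_\Gamma W_ka_k\Big\| .$$

The conditional mean of $\sum_\Gamma W_k^2$ is at most $\pi(1-\rho)\|W\|_F^2$. Since $W\perp\mathcal T$, we have $\sum_{k\notin O}W_ka_k=-\mathcal P_{\mathcal T}\mathcal P_OW$, whose norm is at most $\sqrt2s\|W\|_F$ by (8). Splitting into squared mean and variance,
$$\mathbb E\Big[\Big\|\sum_\Gamma W_ka_k\Big\|^2\,\Big|\,\mathcal F_{t-1}\Big]\le\Big(2s^2\pi^2+\frac{2\nu\pi}{s^2}\Big)\|W\|_F^2\le3s^2\pi^2\|W\|_F^2 .$$
Minkowski's inequality now yields
$$\mathbb E\big[\mathbf 1_{\mathcal G_t}\|\hat L_t-G_0\|_F^2\,\big|\,\mathcal F_{t-1}\big]\le\chi^2\|W\|_F^2.\tag{9}$$

*Contraction.* Let $\phi_t=\|X^TL_0(I-Q_t)\|_F$ and $\mathcal A_t=\mathcal E_t\cap\mathcal G_1\cap\dots\cap\mathcal G_t$. We have $X^TG_0=X^TL_0$. On $\mathcal E_t$, Lemma 3 with $A=X^TL_0$ and $P_0=P_V$ therefore gives $\phi_t\le(1+s)\|\hat L_t-G_0\|_F$. By (2), $\|W\|_F\le\tan\theta\,\phi_{t-1}$. Thus (9) implies
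$$\mathbb E[\mathbf 1_{\mathcal A_t}\phi_t^2]\le\lambda^2\,\mathbb E[\mathbf 1_{\mathcal A_{t-1}}\phi_{t-1}^2],\qquad\phi_0\le\|L_0\|_F .$$
In the last round, $\|\hat L_T-L_0\|_F^2=\|\hat L_T-G_0\|_F^2+\|W\|_F^2$. By (9) and the choice of $T$,
$$\mathbb E\big[\mathbf 1_{\mathcal A_T}\|\hat L_T-L_0\|_F^2\big]\le\epsilon^3\|L_0\|_F^2 .$$
Since $\Pr(\mathcal A_T)\ge1-(T+1)n^{-7}\ge1-n^{-5}$, Markov's inequality completes the proof. ■

### Proof of Theorem 7

**Proof** The assumption on $\rho$ says that $\cos^2\theta<\rho/(1-\rho)<1$. Choose $\gamma$ strictly between $\cos^2\theta$ and $\rho/(1-\rho)$. Since $\gamma(1-\rho)<\rho$, we can choose $q_1\in(1-\rho,1)$ and $q_0\in(0,\rho)$ with
$$q:=\gamma q_1+(1-\gamma)q_0<\rho .$$
Put $\Delta=q_1-q_0$ and $\bar\sigma_i=\sigma_i-\gamma$.

*Admissibility.* With probability $1-o(1)$, $\sigma$ has at least $K\cos^2\theta$ ones in every block. The column space of $L_0$ lies in the span of the restrictions of $\sigma$ to the blocks. These restrictions have disjoint supports, so the angle condition holds. Also $(P_X)_{ii}=d/n$.

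The row space of $L_0$ lies in that of the $d\times n$ matrix $\zeta$. Its columns $\zeta_j$ are independent, with $\|\zeta_j\|^2\le d$ and $\mathbb E\zeta_j\zeta_j^T\succeq I/(2d)$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\zeta\zeta^T\succeq\frac n{4d}I$ except with probability $de^{-n/(16d^2)}$. Moreover $\Pr(\|\zeta_j\|^2\ge l)\le1/l!$ for every integer $l$. Hence, with probability $1-o(1)$,
$$(P_V)_{jj}\le\zeta_j^T(\zeta\zeta^T)^{-1}\zeta_j\le4d\log n/n\quad\text{for all }j.$$

For the lower bounds, fix an entry $(i_0,j_0)$ and let $x=(L_0)_{i_0j_0}$, so that $\mathbb Ex=\mathbb Ex^2=\gamma/d$. It suffices to show that $\mathbb E(\hat L_{i_0j_0}-x)^2\ge(1-o(1))\gamma/d$, uniformly in the entry.

*Part (a).* Define the mean-zero variables $z_{bj}=\Delta(d\zeta_{bj}-1)/(d-1)$, and set
$$\pi_{ij}=q+z_{b(i)j}\,\bar\sigma_i .$$
In an active cell, $\pi_{ij}$ is $q_1$ if $\sigma_i=1$ and $q_0$ otherwise. In an inactive cell, it is within $1/(d-1)$ of $q$. For large $d$, therefore, $\pi_{ij}\in[q_0,q_1]$, and a $\mathrm{Bernoulli}(\pi_{ij})$ variable differs from $(L_0)_{ij}$ with some probability $\delta_{ij}\le\rho$. The adversary flips each flagged entry independently with probability $\delta_{ij}/\rho$. This adversary is oblivious. Given $(\sigma,\zeta)$, the observed values are independent $\mathrm{Bernoulli}(\pi_{ij})$ variables.

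Condition on the arrival times and apply Lemma 11. For nonempty $F$, the quantity $\kappa_F$ is the joint cumulant of $x$ and the variables $z_{b(i)j}\bar\sigma_i$ with $(i,j)\in F$. By independence, it vanishes unless $F$ lies in the row block of $i_0$. It also vanishes if a row other than $i_0$, or a column other than $j_0$, contains exactly one entry of $F$. Indeed, each term of (6) then contains an independent mean-zero factor. So a contributing set of size $f$ meets $f_1\le f/2$ rows other than $i_0$ and $f_2\le f/2$ columns other than $j_0$.

Each of these variables in column $j$, including $x$ when $j=j_0$, is bounded in magnitude by $\max(\zeta_{b(i_0)j},1/(d-1))$. These bounds are independent across columns, are at most one, and have mean $2/d$. Also $\sum_\Pi(|\Pi|-1)!\le(f+1)^f$, since the left side counts ordered partitions whose first part contains $0$. By (6),
$$|\kappa_F|\le(f+1)^f(2/d)^{f_2+1}.$$

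There are at most $K^{f_1}n^{f_2}(f+1)^{2f}$ such sets, and each lies in $\Omega_{obs}$ with probability $p^f$. There are at most $4^f$ pairs $(f_1,f_2)$. Put $v=q_0(1-q_1)$ and note that $4n/d^2\ge1$. The expectation of the sum in Lemma 11 is thus at most
$$\frac4{d^2}\sum_{f=0}^D4^f\Big(\frac{4Kn}{d^2}\Big)^{f/2}\Big(\frac{p(f+1)^4}{v}\Big)^f\le\frac4{d^2}\sum_{f\ge0}\Big(\frac{128\,D^4m}{v\,nd^{3/2}}\Big)^f\le\frac8{d^2},$$
provided $c\le v/256$. The mean squared error is therefore at least $\gamma/d-8/d^2$.

*Part (b): the adversary.* Let $h=2\lfloor c_1d\rfloor$ for a small constant $c_1$, and let
$$\beta=\frac{\Delta^2d(h-1)}{(d-1)^2}\le4c_1 .$$
For each inactive cell, the adversary draws an independent uniform perfect matching of $\{1,\dots,h\}$. It numbers the entries of the cell in order of arrival. When an entry $l$ in row $i'$ arrives and is matched to an earlier entry $k$ in row $i$, the adversary arranges that $R_l=1$ with conditional probability
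$$\pi_l-\beta\,\bar\sigma_i\bar\sigma_{i'}\,\frac{R_k-\pi_k}{\pi_k(1-\pi_k)}.$$
For small $c_1$ and large $d$ this number lies in $[0,\rho]$, so it can be realized by flipping flagged entries. All other entries are treated as in part (a). This adversary is sequential. A matched pair has means $\pi_k$ and $\pi_l$, and covariance $-\beta\bar\sigma_i\bar\sigma_{i'}$.

Take $c$ so small that $pK\le cd\le h/4$. The probability that some cell has more than $h$ observed entries is then at most $nd(e/4)^h=o(1)$. Condition on arrival times for which this does not happen.

Given $\sigma$, different cells are independent. For a set $J$ of observed entries in one cell, averaging over the cell's activity and matching gives
$$\mathbb E\Big[\prod_{k\in J}(R_k-q)\,\Big|\,\sigma\Big]=c_J\prod_{(i,j)\in J}\bar\sigma_i,\tag{10}$$
where $c_J$ does not depend on $\sigma$. If $|J|=1$, then $c_J=\mathbb Ez_{bj}=0$. If $|J|=2$, the two entries are matched with probability $1/(h-1)$ in an inactive cell, so
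$$c_J=\mathbb Ez_{bj}^2-\Big(1-\frac1d\Big)\frac\beta{h-1}=\frac{\Delta^2}{d-1}-\frac{\Delta^2}{d-1}=0 .$$

*Part (b): no small set is informative.* Call a nonempty set $F$ of entries *closed* if it has at least two entries in every row other than $i_0$ that it meets, and at least three entries in every column other than $j_0$ that it meets.

Suppose $F\subseteq\Omega_{obs}$ is nonempty and not closed, and multiply (10) over the cells. Either some cell outside column $j_0$ contributes $c_J=0$, or some $\bar\sigma_i$ with $i\ne i_0$ appears exactly once. The same is true after conditioning on $\zeta_{b(i_0)j_0}$, which only changes the constant in (10) for that cell. Hence
$$\mathbb E\prod_{k\in F}(R_k-q)=\mathbb E\Big[x\prod_{k\in F}(R_k-q)\Big]=0 .$$
If $\Omega_{obs}$ contains no closed set of size at most $D$, then every polynomial of degree $D$ is uncorrelated with $x$. Its mean squared error is at least $\mathrm{Var}(x)=(1-\gamma/d)\gamma/d$.

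It remains to count closed sets. One of size $f$ lies in a rectangle formed by $i_0$ with $\lfloor f/2\rfloor$ other rows, and $j_0$ with $\lfloor f/3\rfloor$ other columns. This rectangle has at most $2f^2$ entries. For $f\le n/d^{13}$ and $p\le cd^2/n$, the expected number of closed sets of size $f$ in $\Omega_{obs}$ is at most
$$\Big(\frac{2en}f\Big)^{f/2}\Big(\frac{3en}f\Big)^{f/3}(2ef)^fp^f\le\big(26\,p\,n^{5/6}f^{1/6}\big)^f\le\big(26\,c\,d^{-1/6}\big)^f .$$
The sum over $f\ge1$ is $o(1)$, which completes the proof. ■

### Proof of Proposition 8

**Proof** With probability $1-o(1)$, there are at most $2n$ active cells and $\|L_0\|_F^2\ge\gamma n^2/(2d)$. Then $\|L_0\|_*\le\sqrt d\,\|L_0\|_F\le2n$, so $L_0\in\mathcal C$ in both cases. Condition on such an $L_0$.

Let $\xi_k$ be $1$ on unflagged observed entries, $-1$ on flagged observed entries, and $0$ elsewhere. By optimality and the triangle inequality, $H=\hat L-L_0$ satisfies
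$$\sum_k\xi_k|H_k|\le0.\tag{11}$$

(a) Fix a candidate that differs from $L_0$ in $f$ entries. By a Chernoff bound, it satisfies (11) with probability at most $\exp\big(-pf(1-2\sqrt{\rho(1-\rho)})\big)$. There are $e^{O(n\log n)}$ candidates. So $\|H\|_F^2=O(n\log n/p)$ with probability $1-o(1)$, and the squared relative error is $O(nd\log n/m)$.

(b) Since $|H_k|\le1$ and $\mathbb E\xi_k=p(1-2\rho)$, inequality (11) gives
$$p(1-2\rho)\|H\|_F^2\le\sup_{\|H'\|_*\le4n}\ \sum_k(\mathbb E\xi_k-\xi_k)|H_k'| .$$
By symmetrization and contraction, the right side has mean at most $8n\,\mathbb E\|(\varepsilon_k\xi_k)\|_2$, where the $\varepsilon_k$ are independent random signs. For a matrix with i.i.d. centered entries, the expected spectral norm is at most a constant times the expected largest Euclidean norm of a row or column (Seginer, 2000). Here that is $O(\sqrt{np})$, because $np\ge\log n$. The expected squared relative error is thus $O(\sqrt{nd^2/m})$. ■

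### Proof of Theorem 9

**Proof** Split both rows and columns into $d$ blocks of size $K=n/d$. Let $x_b$ and $v_b$ be the normalized indicators of row block $b$ and column block $b$. Let $u_b$ be the indicator of $\lceil K\cos^2\theta\rceil$ rows in block $b$. Set
$$X=(x_1,\dots,x_d),\qquad L_0=\sqrt K\sum_bu_bv_b^T .$$
This pair is $(\theta,1)$-admissible. Since $K\ge pK\ge C\log n$, the angle $\theta'$ between $u_b$ and $x_b$ tends to $\theta$. The adversary writes $2n$ on flagged entries outside the diagonal blocks and changes nothing else.

With probability $1-o(1)$, the first row has at least $\rho pn/4$ observed entries equal to $2n$, and each row and column of each diagonal block has at most $2pK$ observed entries. The rest of the proof is deterministic.

*A subgradient that is small on the diagonal blocks.* Define the seminorm
$$f(L)=\inf_M\ \alpha\|M\|_*+\|L-XMY^T\|_*\ \le\ \|L\|_* .$$
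Let $\hat L=L_0+H$ be the estimate given by a solution of (5). Since $\|L_0\|_F\le n$, we may assume $\|H\|_F<n$. By optimality there is $Z\in\partial f(\hat L)$, supported on $\Omega_{obs}$, with $Z_k\in\partial\varphi(R_k-\hat L_k)$ there. In particular, $\langle Z,L\rangle\le f(L)$ for all $L$, with equality at $\hat L$. It follows that $\|Z\|_2\le1$ and $|x_b^TZv_b|\le\alpha$.

As $\|Z\|_2\le1$, some corrupted entry in the first row has $|Z_k|\le2/\sqrt{\rho pn}$. Its residual exceeds $n$, whereas the residuals in the diagonal blocks have magnitude below $n$. Because $\varphi$ is even and convex, the same bound on $|Z_k|$ holds throughout the diagonal blocks. Bounding the spectral norm by the absolute row and column sums, each diagonal block satisfies
$$\|Z_{bb}\|_2\le\frac{4pK}{\sqrt{\rho pn}}=4\sqrt{\frac m{\rho nd^2}}\le\frac12 .$$

*The error bound.* Let $A_b$ project onto $\mathrm{span}(x_b,u_b)$, and let $B_b=v_bv_b^T$. Put $A_0=I-\sum_{b\ge1}A_b$ and $B_0=I-\sum_{b\ge1}B_b$. Write $H=H_1+H_2$ with $H_2=A_0HB_0$. Then $\mathrm{rank}(H_1)\le3d$ and $\|H_1\|_F\le\|H\|_F$.

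Take any $M$ and set $N=L_0+H_2-XMY^T$. Let $t_b=\mathbf e_b^TMY^Tv_b$ and $w_b=\sqrt Ku_b-t_bx_b$. The vectors $Y^Tv_b$ are orthonormal, and passing to diagonal blocks does not increase the nuclear norm. Hence
$$\|M\|_*\ge\sum_b|t_b|,\qquad\|N\|_*\ge\sum_{b=0}^d\|A_bNB_b\|_*=\|H_2\|_*+\sum_{b\ge1}\|w_b\|_2 .$$
On the other hand,
$$\langle Z,L_0+H_2\rangle\le\sum_{b\ge1}\Big(\alpha|t_b|+\tfrac12\|w_b\|_2\Big)+\|H_2\|_* .$$
Each $\|w_b\|_2$ is at least $\sin\theta'\,\|L_0\|_F/\sqrt d$. Taking the infimum over $M$, the function $g(L)=f(L)-\langle Z,L\rangle$ satisfies
$$g(L_0+H_2)\ge\tfrac12\sqrt d\,\sin\theta'\,\|L_0\|_F .$$
But $g(\hat L)=0$, and $g$ is $2$-Lipschitz in the nuclear norm. So $g(L_0+H_2)\le2\|H_1\|_*\le2\sqrt{3d}\,\|H\|_F$. We conclude that $\|H\|_F\ge\sin\theta'\,\|L_0\|_F/(4\sqrt3)$. Since $4\sqrt3<7$ and $\theta'\to\theta$, the theorem follows. ■
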